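\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The 20-60-20 Rule by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a multivariate normal population, ranked by a non-degenerate coordinate and divided in the proportions $q$, $1-2q$, $q$. By a theorem of Jaworski and Pitera, the three groups share one covariance matrix for exactly one value of $q$, which is always $q\approx 0.198089616$. We give a short, self-contained proof. The balance condition takes the form $K(t)=K(0)$ for an explicit function $K$, and a single substitution shows that $K$ is strictly convex. No monotonicity property of conditional variances is needed.

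\smallskip
{\noindent\small
{\bf Keywords:} 20-60-20 rule, truncated normal distribution, conditional covariance, mean excess function, convexity.\\[.4em]
{\bf MSC2020:} 60E05, 62H05, 26A51.}
\end{abstract}

\section*{Introduction}
The 20-60-20 rule is a rule of thumb from management. It recommends ranking a population by some benchmark and treating the weakest 20\%, the middle 60\% and the strongest 20\% as separate groups. A typical example is a sales team ranked by revenue.

Why should these proportions be special? Jaworski and Pitera \cite{JawPit2016} gave an answer for multivariate normal populations. Among the splits whose outer groups have equal size, exactly one makes the three conditional covariance matrices agree, and it is close to 20/60/20. Later work builds on this theorem to study elliptical distributions \cite{JawPit2017}, normality tests \cite{JelPit2021}, portfolio selection \cite{PacEtAl2025} and other measures of dispersion \cite{BieJelPit2026}.

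The proof in \cite{JawPit2016} reduces the problem to one dimension, computes the tail variance and the central variance, argues that they are monotone in opposite directions, and compares their limits. The delicate step is the monotonicity of the tail variance. It amounts to an inequality of Sampford \cite{Sam1953} for the Mills ratio (see Remark~\ref{rem:compare}, and \cite{GasUtz2014} for another proof). Monotonicity of truncated variances can also be obtained from the general theory of log-concave distributions, developed by Mailhot \cite{Mai1987}, Burdett \cite{Bur1996} and Chen \cite{Che2011}. We know of no earlier proof of the rule that avoids this step.

The purpose of this note is to remove the step. We work directly with the equation for the cut point $t$, which is needed in any case to find the value of $q$. Suitably written, it says that a strictly convex function takes the same value at $t$ as at $0$, so it has at most one positive solution. The convexity comes from the evident fact that the \emph{mean} of a tail increases with the cut point. The reduction to one dimension and, in another form, the equation itself are due to \cite{JawPit2016}, and we prove both again. The integral we use comes from the classical representation of the Mills ratio as a Laplace transform (see e.g.\ \cite{Kre2014}). Our contribution is the convexity argument.

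The note has three sections. Section~\ref{S:prelim} fixes the notation and Section~\ref{S:balance} recalls the notion of balance. Section~\ref{S:main} contains the result of Jaworski and Pitera, stated as Theorem~\ref{th:1}, followed by its proof and a comparison with the earlier argument.

\section{Preliminaries}\label{S:prelim}
Throughout, $X=(X_1,\ldots,X_n)^T\sim\cN(\mu,\Sigma)$, and $D^2$ stands for variance. We assume that $X_1$ has standard deviation $\sigma>0$, so that it can be used for ranking. The matrix $\Sigma$ may be singular. We put $Z=(X_1-\mu_1)/\sigma$ and write $\phi$, $\Phi$ and $Q=1-\Phi$ for the density, the distribution function and the tail function of this standard normal variable.

The identity $\phi'(z)=-z\phi(z)$ and one integration by parts give the familiar tail moments (cf.\ \cite[Section 13.10.1]{JohKotBal1994})
\begin{equation}\label{eq:moments}
m(t):=E[Z\mid Z>t]=\frac{\phi(t)}{Q(t)},\qquad E[Z^2\mid Z>t]=1+t\,m(t),\qquad t\in\bR.
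\end{equation}
Clearly $m(t)>t$, and $m$ is strictly increasing, as $m'=m\,(m-t)>0$. The proof will revolve around the function
\begin{equation}\label{eq:K}
K(t):=\frac{m(t)-t}{\phi(t)}=\frac{1}{Q(t)}-\frac{t}{\phi(t)},\qquad t\in\bR.
\end{equation}

\section{The global balance}\label{S:balance}
In the model of \cite{JawPit2016}, the vector $X$ lists the features of a random member of the population, and $X_1$ is the benchmark. For $0\leq q_1<q_2\leq 1$, the group lying between the $q_1$-quantile and the $q_2$-quantile of the benchmark has covariance matrix
\[
\Sigma_{[q_1,q_2]}:=\Cov\big[X\mid q_1\leq\Phi(Z)\leq q_2\big].
\]

\begin{definition}
A number $q\in(0,0.5)$ gives a \emph{global balance} in $X$ if
\begin{equation}\label{eq:balance}
\Sigma_{[0,q]}=\Sigma_{[q,1-q]}=\Sigma_{[1-q,1]}.
\end{equation}
\end{definition}

In a balanced population, neither variances nor correlations distinguish the lower, the middle and the upper group from one another.

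\section{The 20/60/20 principle via convexity}\label{S:main}
The following is the main theorem of \cite{JawPit2016}.

\begin{theorem}\label{th:1}
Let $X\sim\cN(\mu,\Sigma)$ with $D^2[X_1]>0$. Exactly one $q\in(0,0.5)$ gives a global balance in $X$. This number is the same for all $n$, $\mu$ and $\Sigma$, and rounded to nine decimal places it equals $0.198089616$.
\end{theorem}

We divide the proof into two lemmas. The first one turns \eqref{eq:balance} into a scalar equation.

\begin{lemma}\label{lm:1}
For $t>0$, the number $q=Q(t)$ gives a global balance in $X$ if and only if $K(t)=2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:1}]
Let $b=\Cov[X,Z]\in\bR^n$ and $Y=X-bZ$. Then $Y$ and $Z$ are jointly normal and uncorrelated, hence independent. Therefore, for every non-degenerate interval $I$,
\[
\Cov[X\mid Z\in I]=\Cov[Y]+D^2[Z\mid Z\in I]\,bb^T .
\]
Here $bb^T\neq0$, because $b_1=\sigma$. By symmetry, $Z$ has the same variance $v$ on the two tails $\{Z<-t\}$ and $\{Z>t\}$. So \eqref{eq:balance} holds if and only if $v=w$, where $w$ is the variance of $Z$ on $\{|Z|\leq t\}$.

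Write $m=m(t)$. The means of $Z$ in the three groups are $-m$, $0$ and $m$, so
\[
1=E[Z^2]=2q\,(v+m^2)+(1-2q)\,w .
\]
By \eqref{eq:moments} we have $1-v=m(m-t)$ and $qm=\phi(t)$. Hence
\[
(1-2q)(w-v)=1-v-2qm^2=m\,\big(m-t-2\phi(t)\big)=m\,\phi(t)\,\big(K(t)-2\big).
\]
The factors $1-2q$ and $m\,\phi(t)$ are positive, and the claim follows.
\end{proof}

The equation $K(t)=2$ has the trivial solution $t=0$, for which the middle group is empty. The second lemma uses this solution to count the others.

\begin{lemma}\label{lm:2}
The function $K$ is strictly convex, and $K(t)=2$ for exactly one $t>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:2}]
The substitution $z=t+s$ gives
\begin{equation}\label{eq:key}
K(t)=\frac{1}{\phi(t)Q(t)}\int_t^\infty(z-t)\,\phi(z)\,dz
=\int_0^\infty \frac{e^{-st}}{Q(t)}\;s\,e^{-s^2/2}\,ds .
\end{equation}
For fixed $s$, the logarithm of the function $t\mapsto e^{-st}/Q(t)$ has derivative $m(t)-s$, which increases strictly to infinity. Thus the logarithm, and with it the function itself, is strictly convex and tends to infinity as $t\to\infty$. Both properties pass to $K$, the first by integration against the positive weight $se^{-s^2/2}$ and the second by Fatou's lemma.

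From \eqref{eq:K} we get $K(0)=2$ and $K'(0)=4\phi(0)-1/\phi(0)$, which is negative because $4\phi(0)^2=2/\pi<1$. So $K$ first drops below $2$ and then returns to $2$ at some $t>0$. There is no other positive solution, since a strictly convex function cannot take a value three times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
The function $Q$ is a decreasing bijection from $(0,\infty)$ onto $(0,0.5)$. By the two lemmas, exactly one $q$ gives a global balance, namely $q=Q(t_*)$, where $t_*$ is the positive solution of $K(t)=2$. This equation does not involve $n$, $\mu$ or $\Sigma$.

To confirm the digits, we evaluate $K$ at two points, using
\[
\phi(t)=\frac{1}{\sqrt{2\pi}}\sum_{j\geq0}\frac{(-t^2/2)^j}{j!},\qquad
Q(t)=\frac12-\frac{t}{\sqrt{2\pi}}\sum_{j\geq0}\frac{(-t^2/2)^j}{j!\,(2j+1)} .
\]
For $t^2/2<0.36$ both series alternate with decreasing terms, and stopping at $j=11$ leaves an error below $0.36^{12}/12!<10^{-14}$. This gives the following values, accurate to $10^{-12}$ for $\phi$ and $Q$, and to $10^{-10}$ for $K$:
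\[
\begin{array}{c|c|c|c}
t&\phi(t)&Q(t)&K(t)\\ \hline
0.848464684&0.278347570335&0.198089616207&1.9999999992\\
0.848464686&0.278347569863&0.198089615650&2.0000000010
\end{array}
\]
Since $K-2$ changes sign between the two points, they enclose $t_*$. Consequently,
\[
0.1980896156<q<0.1980896163. \qedhere
\]
\end{proof}

We close with two comments, neither of which is used in the proof.

\begin{remark}\label{rem:compare}
The earlier argument needs the sign of the derivative of the tail variance,
\[
\frac{d}{dt}D^2[Z\mid Z>t]=-m\,\big(2m^2-3tm+t^2-1\big),\qquad m=m(t).
\]
In the arXiv version of \cite{JawPit2016} the bracket appears, in our notation, with $tm$ in place of $3tm$, and is shown to be positive by completing a square. With the coefficient $3$ the quadratic part is indefinite, so that method does not apply. The bracket is nevertheless positive, by Sampford's inequality \cite{Sam1953}:
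\begin{equation}\label{eq:sampford}
\big(m(t)-t\big)\big(2m(t)-t\big)>1,\qquad t\in\bR.
\end{equation}
This estimate is tight, as its left-hand side tends to $1$ when $t\to\infty$. Thanks to \eqref{eq:key}, the trivial bound $m(t)>t$ takes its place. The formula for the central variance, its monotonicity, and the limits of the two variances are not needed either.
\end{remark}

\begin{remark}
Like the original statement, Theorem~\ref{th:1} concerns outer groups of equal size. Our argument says nothing about outer groups of different sizes. These are excluded by \eqref{eq:sampford}, which shows that tails of different probability have different variances.
\end{remark}

\end{document}
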